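# Augmenting Edge-Connectivity without Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be an undirected multigraph and $k\ge 2$ an integer. A smallest set of new edges that makes $G$ $k$-edge-connected can be found in polynomial time if the new edges may be parallel. This paper shows that the problem becomes NP-hard when the new edges must form a simple graph, and determines the exponent of the best achievable additive error. A solution with $opt+\tilde O(\sqrt{opt})$ edges can be found in polynomial time, which gives an approximation scheme, whereas error $opt^{1/2-\varepsilon}$ is NP-hard to achieve for every fixed $\varepsilon>0$. For the version in which $G$ is simple and must remain simple, we reduce the known additive error from $O(k^2)$ to $\tilde O(k)$, and show that $k^{1-\varepsilon}$ is NP-hard to achieve.

## 1 Introduction

Let $G=(V,E,c_G)$ be an undirected graph with $n$ vertices and positive integer weights, an edge of weight $c$ standing for $c$ parallel edges. A *cut* is a set $X$ with $\emptyset\ne X\subset V$, where "$\subset$" denotes proper inclusion. Its *size* $d_G(X)$ is the total weight of the edges leaving it, and $G$ is *$k$-edge-connected* if all cuts have size at least $k$. For a vector $x$ we write $x(S)=\sum_{e\in S}x_e$. The notation $\tilde O(f)$ hides a power of $\log f$.

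The edge-connectivity augmentation problem asks for the fewest new edges that make $G$ $k$-edge-connected. Watanabe and Nakamura [24] solved it, and Cai and Sun [8] and Frank [10] solved it by edge-splitting. For $k\ge2$ its optimum is the optimum of the real-weighted version, rounded up [8, 10]. Nagamochi and Ibaraki [20] described optimal real-weighted solutions for all $k$ by $O(n\log n)$ cycles, and noted that their method permits bounds on the weight added at each *vertex*.

These solutions may put a large weight on one pair of vertices. This paper considers the basic bound on *pairs*, namely that each may be used once. Let $\Phi\subseteq E$ be a set of forbidden pairs, and call every other pair of distinct vertices a *link*. An *augmentation* is a set $H$ of links, each of weight one, such that $G+H$ is $k$-edge-connected. The two classical cases are:

- *simple augmentation* (SA), where $\Phi=\emptyset$, so only the added graph has to be simple;
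- *simplicity-preserving augmentation* (SP), where $G$ is simple and $\Phi=E$.

Let $opt$ be the minimum size of an augmentation, and let

$$\Lambda=\min\Big\{\sum_e x_e \;\Big|\; 0\le x_e\le 1\text{ for all links }e,\ \ G+x\text{ is }k\text{-edge-connected}\Big\}.\tag{1}$$

Thus $\Lambda\le opt$. The case $k=1$ is trivial, so we assume $k\ge 2$. We also assume that an augmentation exists and that $G$ is not already $k$-edge-connected.

Jordán [16] proved that SP is NP-hard. Bang-Jensen and Jordán [1] solved it for fixed $k$. They showed that its optimum exceeds the unrestricted optimum by $O(k^2)$, and equals it once the latter passes a threshold of order $k^4$. For SA, Bérczi and Frank [6] settled the directed version with prescribed degrees when the connectivity is to grow by one. To our knowledge, the complexity of SA in general, directed or undirected, has remained open. General network design methods give factor 2 [17] and additive error $O(n)$ [11] for both undirected problems.

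In SA all pairs are available and have the same cost, so a reduction cannot prescribe the links directly. Nevertheless the following holds.

**Theorem 1** *For every fixed $\varepsilon>0$, it is NP-hard to find a solution of SA with at most $opt+opt^{1/2-\varepsilon}$ links, even if $G$ is a tree with weights at most $2n^2$. The decision version of SA is NP-complete for graphs and for digraphs, and remains so when the degrees of the added graph are prescribed.*

The exponent $1/2$ is the right one.

**Theorem 2** *For undirected SA, an augmentation with $\Lambda+O(\sqrt\Lambda\,\log^5(\Lambda+2))$ links can be found in deterministic polynomial time. Hence SA has a polynomial time approximation scheme.*

The difference $opt-\Lambda$ can be $\Omega(\sqrt\Lambda)$. So, up to logarithmic factors, Theorem 2 is what remains of the rounding identity of [8, 10] when parallel edges are excluded. The same method applies to SP.

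**Theorem 3** *For undirected $G$ and any $\Phi\subseteq E$, an augmentation with $\Lambda+O(k\log^6k)$ links can be found in deterministic polynomial time. If the optimum of the unrestricted problem exceeds $2(k+1)(k+2)$, an augmentation of exactly that size can be found. For every fixed $\varepsilon>0$, it is NP-hard to find a solution of SP with at most $opt+k^{1-\varepsilon}$ links.*

The algorithms set aside a small set $T$ of vertices on which a fractional optimum is concentrated. Outside $T$, parallel edges can be removed by exchanges. The main step is a rounding lemma that loses nothing on cuts disjoint from $T$ and a polylogarithmic amount on all other cuts. This loss can be repaired at polylogarithmic cost per vertex of $T$.

## 2 Preliminaries

We also use graphs on $V+s$, where $s$ is a new vertex. A cut is still a nonempty proper subset of $V$. Every such graph satisfies

$$d(X)+d(Y)=d(X-Y)+d(Y-X)+2d(X\cap Y,\overline{X\cup Y}),\tag{2}$$

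where $d(A,B)$ is the weight between $A$ and $B$.

A cut $X$ is *extreme* if $d(Y)>d(X)$ for all cuts $Y\subset X$. Every cut contains an extreme cut of no larger size. By (2), the extreme cuts form a *laminar* family: any two are disjoint or nested [24].

A vector $y\in\mathbf Z_+^V$ *covers* an integer-weighted graph $G_1$ if $d_{G_1}(X)+y(X)\ge k$ for all cuts $X$. Lovász's edge-splitting theorem reads as follows.

**Lemma 1** [19, 10] *If $y$ covers a graph $G_1$ on $V$, $k\ge2$, and $y(V)$ is even, then there is a multigraph $J$ with degree vector $y$, possibly with loops, such that $G_1+J$ is $k$-edge-connected. It can be found in polynomial time, also for weights written in binary.* □

Any cover can be decreased to a minimal one by minimum cut computations.

**Lemma 2** [8, 10] *Let $y$ be a minimal cover of a graph $G_1$ on $V$ or $V+s$. Then the support of $y$ lies in a union of disjoint cuts $X$ with $y(X)>0$ and $d_{G_1}(X)+y(X)=k$.*

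**Proof:** Decreasing a positive $y(v)$ by one violates some cut, and hence some extreme cut. That cut contains $v$ and satisfies the equation. Take the maximal cuts obtained in this way. □

In particular, the unrestricted optimum is $\lceil y(V)/2\rceil$ for any minimal cover $y$ of $G$.

An *arc* of a cyclic order is a set of consecutive vertices.

**Lemma 3** *Let a graph on $V+s$ have nonnegative rational weights, and let all its cuts have size at least a rational $\kappa>0$. In polynomial time one can find two cyclic orders of $V$ such that every cut of size at most $7\kappa/6$ is an arc of one of them.*

**Proof:** Scale the weights and $\kappa$ to even integers, and remove $s$ by Lemma 1. No cut grows, and none falls below $\kappa$. For graphs on $V$ the statement is due to Sun [22, Theorem 1.4]; the Appendix gives a short proof. □

Next let $G_1+J$ be $k$-edge-connected, and let $\Phi_1$ be a set of edges of $G_1$. An edge of $J$ is *defective* if it is a loop, is parallel to another edge of $J$, or joins a pair in $\Phi_1$. The *excess* of $J$ is the least number of edges whose deletion leaves no defective edge. Let $N(a)$ consist of $a$ and its neighbors in $J\cup\Phi_1$. The following exchange is in the spirit of Edmonds [9].

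**Lemma 4** *Let $ab\in J$ be defective, and let $cd\in J$ satisfy $c,d\notin N(a)\cup N(b)$. Then replacing $ab,cd$ by $ac,bd$, or else by $ad,bc$, preserves $k$-edge-connectivity and all degrees, and decreases the excess.*

**Proof:** The first replacement decreases only cuts that separate $\{a,c\}$ from $\{b,d\}$, and it decreases them by 2. The second is symmetric. If both fail, then $a,b,c,d$ are distinct, and there are cuts $X,Y$ of size at most $k+1$ which meet $\{a,b,c,d\}$ in $\{a,c\}$ and $\{a,d\}$, respectively. The pair $ab$ has weight at least 2 in $G_1+J$. So (2) gives $2k+2\ge 2k+4$, a contradiction.

Deleting $ab$ lowers the excess by one. The new edges are not defective unless $a=b$ and $c=d$. In that case two loops become two parallel edges, and the excess again decreases. □

## 3 Hardness of Simple Augmentation

This section proves Theorem 1.

Consider a tree on $V$ with an integer *demand* $r_e\in[0,n^2]$ on each edge. Put $k=2n^2$, and let $G$ be this tree with weights $k-r_e$. A cut crossed by two tree edges has size at least $k$. Hence $H$ is an augmentation if and only if each edge $e$ lies on the tree paths of at least $r_e$ pairs of $H$.

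We choose the demands by means of edge lengths, which act as a dual solution of (1). They force the distant pairs into an optimal solution and keep the close pairs out of it.

### 3.1 The reduction

In Numerical 3-Dimensional Matching [12] we are given positive integers $a_i,b_i,c_i<S$ $(1\le i\le q)$ with total $qS$. It is NP-complete to decide whether there are permutations $\pi,\sigma$ with $a_{\pi(j)}+b_j+c_{\sigma(j)}=S$ for all $j$. Put $\mu=10S$. Add $2\mu$ to every $a_i$ and $b_i$ and $5\mu$ to every $c_i$, so that the target becomes $\theta=S+9\mu$.

The tree has a root $o$ with children $\alpha_i,\beta_i,\gamma_i$ $(1\le i\le q)$. Each $\beta_j$ has children $u_{ji},v_{ji}$ $(1\le i\le q)$. Every edge receives a length $\ell_e$ and a number $\rho_e$.

| edge | $\ell_e$ | nearest multiple of $\mu$ | $\rho_e$ |
|---|---|---|---|
| $o\alpha_i$ | $a_i$ | $2\mu$ | 1 |
| $o\beta_j$ | $b_j/2$ | $\mu$ | 2 |
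| $o\gamma_i$ | $c_i$ | $5\mu$ | 1 |
| $\beta_ju_{ji}$ | $\theta-a_i-b_j/2$ | $6\mu$ | 1 |
| $\beta_jv_{ji}$ | $a_i+b_j/2$ | $3\mu$ | 1 |

Each length is within $2S$ of the listed multiple, and a path has at most four edges. A path can therefore have length $\theta$ only if its multiples sum to $9\mu$. It follows that the pairs at distance exactly $\theta$ are

$$\alpha_{i'}u_{ji}\ \text{ and }\ u_{ji}v_{ji'}\quad(a_i=a_{i'}),\qquad\quad \gamma_lv_{ji}\quad(a_i+b_j+c_l=\theta).\tag{3}$$

Let $H_0$ be the set of pairs at distance greater than $\theta$. Define $r_e$ as $\rho_e$ plus the number of pairs of $H_0$ whose paths use $e$. Each edge $e$ lies on at least $\rho_e$ paths shorter than $\theta$, so the set of all pairs is an augmentation.

**Lemma 5** *We have $opt\ge|H_0|+q^2+q$, with equality if and only if $\pi$ and $\sigma$ exist.*

**Proof:** Note that $\sum_e\ell_e\rho_e=(q^2+q)\theta$. Every augmentation $H$ satisfies

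$$\begin{aligned}\theta|H|&=\sum_{h\in H}\mathrm{dist}(h)+\sum_{h\in H}(\theta-\mathrm{dist}(h))\\&\ge\sum_e\ell_er_e+\sum_{h\in H_0}(\theta-\mathrm{dist}(h))=\theta\,(|H_0|+q^2+q).\end{aligned}$$

Equality holds exactly when $H\supseteq H_0$, all pairs of $H-H_0$ are listed in (3), and their paths use each edge $e$ exactly $\rho_e$ times. This says that $H-H_0$ is a perfect matching of the leaves by pairs from (3), in which exactly two children of each $\beta_j$ are not matched to siblings.

Consider such a matching. Siblings are matched in pairs $u_{ji}v_{ji'}$ with $a_i=a_{i'}$. Thus the two remaining children of $\beta_j$ are also some $u_{ji}$ and $v_{ji'}$ with $a_i=a_{i'}$. Let their partners be $\alpha_{\pi(j)}$ and $\gamma_{\sigma(j)}$. Then $\pi,\sigma$ are permutations, and $a_{\pi(j)}+b_j+c_{\sigma(j)}=\theta$ by (3).

Conversely, given $\pi$ and $\sigma$, the pairs

$$u_{j\pi(j)}\alpha_{\pi(j)},\qquad\gamma_{\sigma(j)}v_{j\pi(j)},\qquad u_{ji}v_{ji}\ \ (i\ne\pi(j))\tag{4}$$

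form such a matching. □

Hence SA is NP-complete. All augmentations attaining the bound have the same degrees, so the version with prescribed degrees is NP-complete as well.

For digraphs, links are ordered pairs and every cut must have outgoing weight at least $k$. Replace each tree edge by two opposite arcs, each with its own demand. Let $\rho=1$ on the arcs $u_{ji}\to\beta_j$, $\beta_j\to v_{ji}$, $\gamma_i\to o$, $o\to\alpha_i$, $\beta_j\to o$ and $o\to\beta_j$, and let $\rho=0$ on the others. Let $H_0$ consist of all ordered pairs at distance greater than $\theta$.

The same inequality holds, and equality again yields the matching. Conversely, the pairs (4), directed as written, attain equality. They also determine the in- and out-degrees to be prescribed.

### 3.2 Amplifying the gap

Take $p$ copies of a tree instance with $n_0$ vertices and optimum $opt_0$, and join their roots by a path. The demand of a joining edge is the number of all pairs that it separates. This forces every pair between different copies into $H$. Let $K$ be the number of these pairs, and increase the demand of each old edge by the number of them whose paths use it.

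The remaining problem consists of $p$ independent copies of the original one, so

$$opt=K+p\cdot opt_0<(pn_0)^2 .$$

For $0<\varepsilon<1/2$ and $p=\lceil n_0^{1/(2\varepsilon)}\rceil$ we get $opt^{1/2-\varepsilon}<p$. A solution within this error determines $opt_0$. This proves Theorem 1. □

Applied to a star with three edges of demand one, the same construction gives $opt-\Lambda\ge p/2$ and $\Lambda\le 8p^2$. This is the gap mentioned after Theorem 2.

## 4 Rounding under Laminar Constraints

Hershkowitz, Klein and Zenklusen [15] round a fractional solution at no extra cost while losing a constant in connectivity. Here a constant loss at each of many vertices would be too expensive, so we must preserve a laminar family of constraints exactly. We start with the argument of Beck and Fiala [3], combined with such constraints as in Király, Lau and Singh [18].

**Lemma 6** *Let $x\in[0,1]^L$ and $g\in\mathbf R^L$ be rational. Let $\mathcal M$ be a laminar family on $L$, and let $\mathcal R$ be a family in which each element of $L$ occurs at most $t$ times. In polynomial time one can find $z\in\{0,1\}^L$ with $g\cdot z\le g\cdot x$ and*

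$$\lfloor x(S)\rfloor\le z(S)\le\lceil x(S)\rceil\quad(S\in\mathcal M),\qquad|z(R)-x(R)|\le2t\quad(R\in\mathcal R).$$

**Proof:** Start from $z=x$. Let $F\neq\emptyset$ be the set of fractional coordinates, and call $S\in\mathcal M$ *frozen* if $z(S)$ is an integer. Remove from each frozen set its frozen proper subsets. The remainders are disjoint and have integer sums, so each contains either no element of $F$ or at least two. Thus at most $|F|/2$ equations on $F$ keep all frozen sums fixed. Fewer than $|F|/2$ further equations fix $z(R)$ for all $R$ with $|R\cap F|>2t$.

Some nonzero direction supported on $F$ respects all these equations. Orient it so that $g\cdot z$ does not increase, and move until another coordinate or another sum $z(S)$ becomes an integer. After at most $|L|+|\mathcal M|$ moves, $z$ is integral. A sum $z(R)$ changes only after $R$ has at most $2t$ fractional coordinates left. □

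For $m\ge0$ let $D(m)=\lceil C\log^5(m+2)\rceil$, where $C$ is a sufficiently large absolute constant. Let $\delta(X)$ denote the set of pairs in $L$ with exactly one end in $X$.

**Lemma 7** *Let $L$ be a set of pairs of $V+s$, and let $\mathcal M$ be a laminar family on $L$ containing $L$ and all singletons. Let $x\ge0$ be a rational vector on $L$ with $x(L)\le m$ and $d_{G+x}(X)\ge k$ for all cuts $X$. In polynomial time one can find an integer vector $z$ such that*

(i) $\lfloor x(S)\rfloor\le z(S)\le\lceil x(S)\rceil$ *for all* $S\in\mathcal M$;

(ii) $d_{G+z}(X)\ge k-D(m)$ *for all cuts* $X$;

(iii) $|z(\delta(s))-x(\delta(s))|\le D(m)$.

**Proof:** Move the integer parts of $x$ into $G$, so that $x\in[0,1]^L$, and put $M=m+2$. We change $x$ in rounds. All vectors that occur satisfy the bounds (i) for the initial $x$, and therefore have total at most $M$.

*Rounding on the arcs of two orders.* Given two cyclic orders of $V$ and any $g$, we claim that Lemma 6 yields a $z$ with

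$$|z(\delta(X))-x(\delta(X))|\le\eta=O(\log^4M)\tag{5}$$

for every arc $X$ of either order, and for $X=\{s\}$. We use dyadic rectangles as in Beck [2].

Open each order into a sequence. Divide it greedily into blocks, each of which is a single vertex or has total $x$-degree at most 1. Two consecutive blocks have total degree greater than 1, so there are $O(M)$ blocks. Number them from 1, and give $s$ the number 0. Represent each pair of $L$ by the point $(i,j)$, $i\le j$, formed by the numbers of its ends.

Let $\mathcal R$ contain $\delta(s)$ and, for both orders, the following sets:

- for any two dyadic intervals $I,I'$ of numbers, the pairs whose points lie in $I\times I'$;
- for each block, the pairs with an end in it.

Each pair occurs $t=O(\log^2M)$ times.

An arc $X$ splits at most two blocks. Let $X'$ be the union of the blocks contained in $X$. The set $\delta(X')$ corresponds to $O(1)$ disjoint rectangles, and hence is a disjoint union of $O(\log^2M)$ members of $\mathcal R$. Its weight changes by $O(t\log^2M)$. A pair in the symmetric difference of $\delta(X)$ and $\delta(X')$ has an end in a split block. Such pairs have total $x$-weight at most 2 and total $z$-weight at most $2+4t$. This proves (5).

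*One round.* Suppose that all cuts of $G+x$ have size at least $\kappa$. Take the orders of Lemma 3, or arbitrary orders if $\kappa\le0$. Compute $z$ as above with $g_e=1-2x_e$, and put

$$x'=\tfrac67x+\tfrac17z .$$

As in the in-out method of [4], the short step protects the constraints that were ignored. Indeed, a cut of size at least $7\kappa/6$ in $G+x$ has size at least $\kappa$ in $G+x'$. Every other cut is an arc, and loses at most $\eta$ by (5). So all cuts of $G+x'$ have size at least $\kappa-\eta$, and the weight of $\delta(s)$ changes by at most $\eta$.

*Progress.* Let $\Psi(x)=\sum_ex_e(1-x_e)$. For every $\tau$,

$$\Psi(x+\tau(z-x))=\Psi(x)+\tau\,g\cdot(z-x)-\tau^2\|z-x\|_2^2 .$$

The left side vanishes at $\tau=1$. Using this to eliminate the norm, we obtain for $\tau=1/7$

$$\Psi(x')=(1-\tau^2)\Psi(x)+(\tau-\tau^2)\,g\cdot(z-x)\le\tfrac{48}{49}\Psi(x).$$

Initially $\Psi\le M$, so $\Psi\le1$ after $O(\log M)$ rounds. Now apply Lemma 6 once more with $g_e=1-2x_e$, and output its vector $z$. Since $z$ is a 0-1 vector,

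$$\|z-x\|_1=x(L)+g\cdot z\le x(L)+g\cdot x=2\Psi(x)\le2 .$$

The total loss in (ii) and (iii) is $O(\eta\log M)+2\le D(m)$. □

## 5 Computing a Simple Augmentation

### 5.1 Procedure PARTIAL

In this subsection $\Phi\subseteq E$ is arbitrary. Compute an optimal solution $x^*$ of (1) by the ellipsoid method [13], and put $D=D(2\Lambda)$. For a set $T\subseteq V$ let $U=V-T$. Let $w$ be the total $x^*$-weight of the links inside $U$, and for $v\in U$ let $x^*(v,U)$ be the weight of those at $v$.

The following procedure fixes the links that meet $T$. Inside $U$ it fixes only degrees.

**Procedure PARTIAL**

Input: $G$, $k$, $x^*$ and $T\subseteq V$.

Output: A set $H_1$ of links meeting $T$, and a cover $y$ of $G+H_1$ supported on $U$.

1. Let $L$ consist of the links meeting $T$ and the pairs $sv$, $v\in U$. Put $x=x^*$ on the former and $x_{sv}=x^*(v,U)$.
2. Let $\mathcal M$ consist of $L$, its singletons, and the sets $\delta(X)$ for all extreme cuts $X\subseteq U$ of $G$. Round $x$ to $z$ by Lemma 7.
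3. For $j=k-D,\dots,k-1$: while some cut $X\subseteq T$ has size $j$ in $G+z$, set $z_e:=1$ for an unused link $e$ leaving $X$.
4. Decrease the vector that is $D$ on $U$ and 0 on $T$ to a minimal cover $y'$ of $G+z$.
5. Output the set $H_1$ of links with $z_e=1$, and $y(v)=z_{sv}+y'(v)$ for $v\in U$.

**Lemma 8** *PARTIAL is correct and runs in polynomial time. Its output satisfies*

$$\begin{gathered}|H_1|\le\Lambda-w+1+D(|T|+1),\\ 2w-D\le y(U)\le2w+D(|T|+1),\qquad y(v)\le x^*(v,U)+D+1 .\end{gathered}$$

**Proof:** Step 1 decreases no cut, and $x(L)=\Lambda+w\le2\Lambda$. Each pair of $L$ has at most one end in $U$, so $\mathcal M$ is laminar and Lemma 7 applies. After Step 2, $z(\delta(s))$ is within $D$ of $2w$ and $z(L)\le\Lambda+w+1$. Hence at most $\Lambda-w+1+D$ links are used.

We next show that every cut $X\subseteq U$ now has size at least $k$. Choose an extreme cut $X'\subseteq X$ of $G$ with $d_G(X')\le d_G(X)$. Since $k-d_G(X')$ is an integer, Lemma 7(i) gives $z(\delta(X'))\ge k-d_G(X')$. The claim follows from $\delta(X')\subseteq\delta(X)$.

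The link required in Step 3 exists because the set of all links is an augmentation. For a fixed $j$, each added link leaves a subset of $T$ that no link added earlier for this $j$ leaves. These links form a forest when $U$ is contracted, so there are at most $|T|$ of them. Thus Step 3 adds at most $D|T|$ links.

After Step 3, any cut of size less than $k$ has size at least $k-D$ and meets both $T$ and $U$. So the initial vector of Step 4 is a cover. Each of the disjoint cuts that Lemma 2 provides for $y'$ meets $T$ and has $y'(X)\le D$. Therefore $y'(U)\le D|T|$, and all the bounds follow. □

### 5.2 Proof of Theorem 2

Start with $T=\emptyset$. While some $v\in U$ has $x^*(v,U)>\sqrt w/4$, move $v$ to $T$ and update $w$. Before each move $\sqrt w>1/4$, and the new weight is less than $w-\sqrt w/4\le(\sqrt w-1/8)^2$. Hence there are at most $8\sqrt\Lambda$ moves.

Put $P=8(D+2)^2+D+1$. If now $|U|\le P$, move all of $U$ to $T$. In either case $|T|\le8\sqrt\Lambda+P$. Run PARTIAL. If $U=\emptyset$, then $H_1$ is an augmentation, and we let $J=\emptyset$.

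Otherwise increase $y$ by one on $P$ or $P+1$ vertices of $U$, so that $y(U)$ becomes even. Lemma 1 gives a multigraph $J$ on $U$ such that $G+H_1+J$ is $k$-edge-connected. Its degrees are at most $\Delta=\sqrt w/4+D+2$, and

$$|J|\ge\frac{2w-D+P}{2}>w+4(D+2)^2\ge2\Delta^2 .$$

Apply Lemma 4 with $G_1=G+H_1$ and $\Phi_1=\emptyset$. If $ab$ is defective, then $|N(a)|,|N(b)|\le\Delta$. At most $2\Delta^2$ edges of $J$ meet $N(a)\cup N(b)$, so a suitable edge $cd$ exists. Exchanges preserve degrees, and we can repeat them until $J$ is simple.

The links of $H_1$ meet $T$ and those of $J$ do not, so $H_1\cup J$ is an augmentation. By Lemma 8 its size is at most

$$\Lambda+O(D|T|+P)=\Lambda+O(D\sqrt\Lambda+D^3)=\Lambda+O(\sqrt\Lambda\,\log^5(\Lambda+2)).$$

Finally fix $\varepsilon>0$. The error is at most $\varepsilon\cdot opt$ unless $\Lambda$ is below a constant depending on $\varepsilon$. In that case $opt$ is bounded by a constant too, and exhaustive search finds an optimum. □

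## 6 Preserving Simplicity

This section proves Theorem 3.

### 6.1 The algorithm

**Lemma 9** *Let $y$ be a minimal cover of a graph $G_1$ on $V$, with entries at most $\Delta$, and put $\beta=2(k+1)(\Delta+2)$. In each of the following cases one can find, in polynomial time, a set $J$ of pairs nonadjacent in $G_1$ such that $G_1+J$ is $k$-edge-connected.*

(i) *If $\lceil y(V)/2\rceil>\beta$, with $|J|=\lceil y(V)/2\rceil$.*

(ii) *If $\lceil y(V)/2\rceil\le\beta$ and $n\ge3k$, with $|J|\le2\beta$.*

**Proof:** If $y(V)$ is odd, increase a positive entry by one. Take $J$ from Lemma 1, and let $\Phi_1$ be the set of all edges of $G_1$. Minimality gives $y(V)\le kn+1$, and in both cases $k<n$, so $J$ has $O(n^2)$ edges.

(i) By Lemma 2, every end $a$ of an edge of $J$ lies in a cut $Z$ with $d_{G_1}(Z)+y(Z)\le k+1$. At most $k+1$ edges of $J$ meet $Z$, and $|N(a)-Z|\le k+1$. Hence at most $(k+1)+(k+1)(\Delta+1)=\beta/2$ edges of $J$ meet $N(a)$. This bound depends only on the degrees of $J$. So Lemma 4 applies until no defective edge remains.

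(ii) We replace the defective edges one at a time, each by at most two currently nonadjacent pairs. Delete a defective edge $ab$. If some cuts now have size $k-1$, they are exactly the minimum cuts separating $a$ and $b$. Let $A$ be the smallest of them containing $a$, and $B$ the smallest containing $b$. These are disjoint, and every cut of size $k-1$ separates $A$ from $B$.

If $|V-A-B|\ge2k-1$, some vertex $c\notin A\cup B$ has no neighbor in $A\cup B$, and we add $ac$ and $cb$. Otherwise $|A|+|B|\ge k+2$, so $|A||B|>k-1$, and we add a nonadjacent pair between $A$ and $B$. □

First apply Lemma 9 to $G_1=G$ with $\Delta=k$. If the unrestricted optimum exceeds $2(k+1)(k+2)$, case (i) gives an augmentation of that size. This size is the unrestricted real optimum rounded up, and so is at most $\lceil\Lambda\rceil$.

Otherwise $opt=O(k^2)$, by case (ii) if $n\ge 3k$ and trivially if $n<3k$. Thus $D=O(\log^5k)$. If $n<3k$, PARTIAL with $T=V$ gives the desired bound.

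Let $n\ge3k$. Start with $T=\emptyset$. While $w>1$ and some $v\in U$ has $x^*(v,U)>w/(4k+4)$, move $v$ to $T$. Each move multiplies $w$ by at most $1-1/(4k+4)$, so $|T|=O(k\log k)$.

Run PARTIAL, and decrease $y$ to a minimal cover of $G_1=G+H_1$. Its entries are at most $\Delta=w/(4k+4)+D+2$. By Lemmas 8 and 9 we obtain a set $J$ of links, disjoint from $H_1$, with

$$|J|\le\max\{w+D(|T|+1)+1,\ \ w+4(k+1)(D+4)\}.$$

Hence $H_1\cup J$ is an augmentation of size $\Lambda+O(k\log^6k)$.

### 6.2 The lower bound

Take a 3-SAT formula in which each clause has three distinct variables. Represent each variable by a sufficiently long even cycle whose edges are labeled alternately *true* and *false*. For each occurrence of a literal, select an edge of its cycle whose label falsifies the literal, keeping the selected edges pairwise disjoint. Let $W_j$ be the set of the six ends selected for clause $j$.

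Perfect matchings of the cycles correspond to truth assignments. An assignment satisfies clause $j$ exactly when its matching has an edge leaving $W_j$.

Let the cycles have $n_0$ vertices in total. Let $\Gamma$ consist of $q$ disjoint copies of them, on a vertex set $W$ of size $p=qn_0$. From now on $j\ge1$ ranges over the clauses of all copies. Put $W_0=W-\bigcup_{j\ge1}W_j$ and $k=14p$, and build a simple graph $G$ as follows.

1. On $W$ take the complement of $\Gamma$.
2. For each $j\ge0$ add a clique $K_j$ on $k+1$ new vertices. Join each $v\in W_j$ to $k-p+2$ vertices of $K_j$, so that $v$ has degree $k-1$.
3. For each $j\ge1$ add a matching between $K_j$ and $K_0$ that brings the size of the cut $X_j=W_j\cup K_j$ to $k-1$. It has at least $k-1-6p\ge k/2$ edges.

A cut of size less than $k$ splits no clique. After the cliques are contracted, the edges from Steps 2 and 3 form a spanning tree with all weights at least $k/2$. So, up to complements, the cuts of size less than $k$ are the singletons of $W$ and the sets $X_j$, all of size $k-1$. The instance is feasible, and $opt=p/2$ if the formula is satisfiable.

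Conversely, let $H$ be an augmentation with $|H|<p/2+q/4$. Reserve one link end at each vertex of $W$. Fewer than $q/2$ links have an unreserved end, so some copy, including its cliques, is met by none of them. A link with two reserved ends lies inside $W$ and is therefore an edge of $\Gamma$. Thus $H$ contains a perfect matching of this copy that leaves each of its sets $W_j$, and the formula is satisfiable.

For $q>(56n_0)^{1/\varepsilon}$ we have $k^{1-\varepsilon}<q/4$. This completes the proof of Theorem 3. □

## 7 Concluding Remarks

Unless P = NP, the best additive error achievable in polynomial time has exponent $1/2$ in $opt$ for SA and exponent 1 in $k$ for SP. We have not optimized the logarithmic factors or the running times, and we do not know an analogue of Theorem 2 for digraphs.

Our algorithms treat one target at a time. In view of [20], it is natural to ask whether the pairs can be ordered so that, for every feasible $k$, some initial segment is a simple augmentation of size $(1+o(1))\,opt$.

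## Appendix

We prove Lemma 3 for graphs on $V$. The statement is Sun's [22]. The excluded configurations below are those of Benczúr and Goemans [5], and the breadth-first layering is borrowed from Gyárfás [14].

Call a cut *small* if its size is less than $6\kappa/5$. The *sides* of a cut $X$ are $X$ and $V-X$. A cut *splits* a set if both its sides meet the set. Two cuts *cross* if each splits both sides of the other.

Suppose that $q$ small cuts, with repetitions allowed, separate every two of some $q+1$ vertices at least twice. For each of these vertices, take the class of vertices not separated from it by any of the $q$ cuts. The sizes of these classes sum to at most the sum of the sizes of the $q$ cuts. Thus $(q+1)\kappa<6q\kappa/5$, and $q\ge6$. For small cuts $A,B,C$ this gives:

(F1) One of $(A\cap B)-C$, $(A\cap C)-B$, $(B\cap C)-A$, $V-(A\cup B\cup C)$ is empty.

(F2) One of $A\cap B\cap C$, $A-(B\cup C)$, $B-(A\cup C)$, $C-(A\cup B)$ is empty.

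(F3) No small cut splits all of $A-(B\cup C)$, $B-(A\cup C)$, $C-(A\cup B)$. (Count that cut twice.)

A *wheel* consists of distinct vertices $h,v_1,\dots,v_q$, $q\ge3$, and small cuts $X_1,\dots,X_q$ such that $X_i$ contains exactly $v_i,v_{i+1}$ among these vertices. Indices are taken modulo $q$. The count above gives $q\ge6$. A *ring* is a cyclic sequence of at least four small cuts, all avoiding a vertex $h$, in which two members meet exactly when they are consecutive. Every ring is a wheel.

**Lemma 10** *Let a small cut $P\not\ni h$ cross a member of a ring. Then*

(a) *the members meeting $P$ are consecutive, and at least three members miss $P$;*

(b) *$P$ crosses no small cut that is disjoint from all members.*

**Proof:** Suppose first that $P$ meets all members. By (F1) it meets every $X_j\cap X_{j+1}$, and by (F1) again it contains all these sets. If $P$ crosses $X_i$, then $X_i$ violates (F3) for $X_{i-1}$, $X_{i+1}$ and $V-P$. So $P$ misses some member, and the members meeting $P$ fall into maximal runs.

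If the union of a run does not contain $P$, the run has at least three members. Indeed, for a run $X_i$, the cut $X_i$ would violate (F3) for $X_{i-1},X_{i+1},P$. For a run $X_i,X_{i+1}$, these two cuts and $P$ would violate (F2) or (F1), according as $P$ meets $X_i\cap X_{i+1}$ or not.

The end members of a run of length at least three are disjoint and are split by $P$. A second run, or a cut violating (b), would thus give three disjoint small cuts split by $P$, contrary to (F3). Finally, if only one or two members missed $P$, they would form a ring of length four or five with $P$ and the two end members. □

By Tucker's theorem [23], a family of cuts closed under complements consists of arcs of one cyclic order unless it contains a wheel or the configuration excluded by (F3). (This is the cyclic form of his list of forbidden matrices.)

Identify each small cut with its complement, and join two small cuts if they cross. Run breadth-first search in every component of this graph. We show that neither the union of the even layers nor the union of the odd layers contains a wheel. Consecutive members of a wheel cross, so such a wheel lies in one layer $t$ of one component. Choose a shortest wheel in that layer.

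This wheel is a ring. Indeed, let a vertex $u$ lie in two nonconsecutive members. If it lies in all members, then $X_1,X_3,X_5$ violate (F2). Otherwise let $X_{a+1},\dots,X_{b-1}$ be a maximal run avoiding $u$. Then $X_a,\dots,X_b$ form a shorter wheel with the vertices $h,u,v_{a+1},\dots,v_b$.

Clearly $t\ne0$, and $t\ne1$ by Lemma 10(a). Let $\mathcal C$ be the union of layers $0,\dots,t-2$ of the component. Each cut in $\mathcal C$ leaves a side of $X_i$ unsplit, and two crossing cuts cannot leave opposite sides unsplit. As $\mathcal C$ is connected, one side $S_i$ of $X_i$ is split by no cut in $\mathcal C$. Since $S_i$ meets $S_{i+1}$, no cut in $\mathcal C$ splits $\bigcup_iS_i$. Hence every cut in $\mathcal C$ has a side inside $Z=V-\bigcup_iS_i$. Moreover, each $X_i$ contains $Z$ or misses it.

Call $P\not\ni h$ a *parent* if it belongs to layer $t-1$ and crosses a member of the ring. Each member is crossed by a parent, and each parent crosses a small cut inside $Z$. By Lemma 10(b), $Z$ lies in some member, say $X_1$. So every parent meets $X_1$.

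Choose a parent $P$ whose run $X_a,\dots,X_b$, $a\le1\le b$, has the largest $b$. A parent $P'$ crossing $X_{b+1}$ must then meet all of $X_{b+1},\dots,X_q,X_1$, and Lemma 10(a) gives $b\ge4$. Now $P,X_b,X_{b+1},\dots,X_{a+q}$ is a ring of which $P'$ misses at most two members. This contradicts Lemma 10(a).

Thus each of the two families consists of arcs of one cyclic order. The small cuts can be listed in polynomial time [21], and the orders are then found by [7]. □
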